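\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Argmin}{\operatorname{Argmin}}
\newenvironment{pf}{\par\noindent{\bf Proof}.\ }{\hfill$\Box$\par\medskip}

\title{Exact Infeasibility Measures for Optimization\\ with Least Constraint Violation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the constraints $g(x)\in K$ may be inconsistent, one can minimize the objective over the minimizers of an infeasibility measure $\varrho(\dist(g(x),K))$. The increasing function $\varrho$ has no effect on this model, and its usual choices give penalty functions that are not exact. We ask whether $\varrho$ can be fixed in advance so that the penalty is exact.
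Firstly, the answer is negative for real data. A function $\varrho$ that works for all linear programs exists only for polyhedral norms, and for the Euclidean norm no family of continuous functions of $(x,f(x),g(x))$ is exact for all convex quadratic programs.
Secondly, we characterize the sets of Euclidean least violations that one $\varrho$ can serve. Their largest Hausdorff dimension is $1/2$.
Thirdly, for convex problems with a multiplier $\lambda$ and squared least violation $p/q$, some $\varrho$ is exact above the threshold $Q(q)\|\lambda\|$ if and only if $\sum_q\varphi(q)/Q(q)^2<\infty$, where $\varphi$ is Euler's function. A nearly optimal $\varrho$ can be evaluated in polynomial time.
Finally, one explicit $\varrho$ is exact for all semialgebraic problems with rational data and level-bounded violation. It recovers both the global and the local optimizers, without convexity or constraint qualifications.

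\vskip 12pt\noindent{\bf Key words}: least constraint violation, infeasibility measure, exact penalty function, semialgebraic optimization, Diophantine approximation.
\end{abstract}

\section{Introduction}

Exact penalization is a basic tool for problems with a nonempty feasible region. If a convex problem has a Lagrange multiplier $\lambda$, then adding $c$ times the constraint violation to the objective preserves the solution set as soon as $c>\|\lambda\|$. This principle goes back to Eremin and Zangwill; see Burke \cite{Burke}. The same penalty term serves all such problems, and only the parameter $c$ depends on the data.

For constraints that may be inconsistent, Dai and Zhang \cite{DZ1} proposed minimizing the objective over the points of least violation. They observed that the quadratic penalty approaches the solution without reaching it. Convergence of the augmented Lagrangian method to this solution was studied by Chiche and Gilbert \cite{CG}, Dai and Zhang \cite{DZ2}, and Andrews, Carpentier and Taylor \cite{ACT}.

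The exactness results we know for this model are of two kinds. Those of the first kind impose a condition on the individual problem. Friedlander and Tseng \cite{FT} require a multiplier for the optimal value constraint, Chen, Shi, Jiang and Wang \cite{CSJW} require weak sharp minima of the lower level, and Chen and Dai \cite{CD} characterize the local exactness of a power penalty by calmness. The first two conditions already fail for inconsistent linear constraints in the Euclidean norm. Results of the second kind rest on the \L ojasiewicz inequality; see Warga \cite{Warga}, Luo, Pang and Ralph \cite{LPR}, and Jiao, Pham and Tuyen \cite{JPT}. Applied here, they penalize a fractional power of the excess over the least violation, so both the least violation and the exponent must be known. We study penalty terms that use neither.

Consider the problem
\begin{equation}\label{P}
\min\ f(x)\quad{\rm s.t.}\quad g(x)\in K,
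\end{equation}
where $f:\R^n\to\R$ and $g:\R^n\to\R^m$ are continuous and $K$ is a closed convex cone. Put
$$
v(x)=\dist(g(x),K),\qquad d=\inf_x v(x).
$$
The norm is Euclidean unless stated otherwise. The problem with least constraint violation is
\begin{equation}\label{LV}
\min\ f(x)\quad{\rm s.t.}\quad x\in\Argmin v .
\end{equation}
We consider only problems for which (\ref{LV}) has a nonempty solution set $X^*$, and we write $f^*$ for its optimal value.

\begin{definition}
A \emph{scale} is a continuous strictly increasing function $\varrho:\R_+\to\R_+$ with $\varrho(0)=0$. Following \cite{DZ1}, the function $\theta=\varrho\circ v$ is called an infeasibility measure. We often write $\varrho(t)=R(t^2)$.
\end{definition}

\begin{definition}
Let $P_c(x)=f(x)+c\varrho(v(x))$. The scale $\varrho$ is \emph{exact with parameter $c>0$} if $\Argmin P_c=X^*$. It is \emph{completely exact with parameter $c$} if, in addition, $P_c$ has no other local minimizers. We omit the parameter when the property holds for all large $c$.
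\end{definition}

Exactness with one parameter implies exactness with every larger one. Problem (\ref{LV}) does not depend on the scale, whereas $P_c$ does. Can this freedom be used to make the penalty exact?

The following example shows what is required. For $b>0$, consider
\begin{equation}\label{ex}
\min\ x_1^2+x_2^2\quad{\rm s.t.}\quad x_1+x_2-1\le0,\quad -x_1-x_2+1+b\le 0 .
\end{equation}
The case $b=1$ is the example of \cite{DZ1}. Let $s=1+b/2-x_1-x_2$. For $|s|\le b/2$ we have $v^2=a+2s^2$, where $a=d^2=b^2/2$. If $x_1=x_2$ and $0\le s\le b/2$, then $f=(1+b/2-s)^2/2\le f^*-s$. Hence exactness with parameter $c$ forces
\begin{equation}\label{cusp}
R(a+h)-R(a)\ge\frac{\sqrt h}{\sqrt2\,c},\qquad 0\le h\le a .
\end{equation}
Thus the scale must have a square-root singularity at the least violation, which is unknown. A monotone function cannot have such singularities everywhere, but it can have them at all algebraic numbers. For this reason the answer depends on the arithmetic of the data.

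Section 2 proves two impossibility theorems for real data. Section 3 determines the sets of least violations for which one scale can be exact. Section 4 finds the precise growth condition on the penalty parameter when $d^2$ is rational, and gives a scale computable in polynomial time. Section 5 constructs one scale for all semialgebraic problems with rational data. Section 6 discusses limitations and open questions.

\section{Exact Penalty Functions for Problems with Real Data}

An infeasibility measure is made of a norm and a scale. We first show that, over all real data, no scale can compensate for a curved norm.

\begin{theorem}\label{th:norm}
For a norm on $\R^m$, $m\ge2$, the following properties are equivalent.
\begin{itemize}
\item[(a)] The unit ball is a polytope.
\item[(b)] The scale $\varrho(t)=t$ is exact whenever $f$ is convex, $g$ is affine and $K$ is polyhedral.
\item[(c)] Some scale is exact for all the linear programs $\min\{-x: y+xu=0\}$ in one variable $x$, where $y,u\in\R^m$ and $u\neq0$.
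\end{itemize}
\end{theorem}

\begin{pf}
The implication (a)$\Rightarrow$(b) is the standard exact regularization argument; compare \cite{FT}. The function $v$ is a maximum of finitely many affine functions $\ell_i$, and the constraints of (\ref{LV}) are $\ell_i(x)\le d$. By \cite[Theorem 28.2]{Rock}, there are $\mu_i\ge0$ with $f+\sum_i\mu_i(\ell_i-d)\ge f^*$ on $\R^n$. Every $c>\sum_i\mu_i$ is then an exact parameter. Clearly (b) implies (c).

Assume (c). Being monotone, $\varrho$ has a finite derivative at some $d>0$. Let $B$ be the section of the ball of radius $d$ by a two-dimensional subspace, and work in this subspace. Take $y\in\partial B$, and let $u$ span one of the two boundary rays of the tangent cone of $B$ at $y$. The convex function $v(x)=\|y+xu\|$ has right derivative zero at $0$, so its minimum is $d$. The solution of (\ref{LV}) is $x^*=\max\{x:v(x)=d\}\ge0$. If $x^*=0$, exactness gives
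$$
x\le c\,[\varrho(v(x))-\varrho(d)]=O(v(x)-d)=o(x)\qquad(x\searrow0),
$$
which is impossible. Thus $x^*>0$, and the segment $[y,y+x^*u]$ lies in $\partial B$.

This holds for both rays, so near each of its points $\partial B$ consists of two segments. By compactness, $B$ is a polygon. Klee \cite{Klee} proved that a convex body is a polytope if all its two-dimensional sections through a fixed interior point are polygons. This gives (a).
\end{pf}

For the Euclidean norm, the obstruction persists even if we give up the form $f+c\theta$. Let $J(y_1,y_2)=(y_2,-y_1)$. For
$$
\xi=(z,\alpha,y,\mu,\sigma)\in\Xi:=\R^2\times\R\times(0,\infty)^2\times\R\times(0,\infty),
$$
consider the quadratic program in $x\in\R^2$ given by $K=\R^2_-$ and
\begin{equation}\label{fam}
f_\xi(x)=\alpha+\mu(x_1-z_1)+\|x-z\|^2,\qquad g_\xi(x)=y+\sigma(x_1-z_1)Jy .
\end{equation}
Up to a rotation of $x$, this family contains Problem (\ref{ex}). For $x_1$ near $z_1$ we have $v(x)^2=\|y\|^2(1+\sigma^2(x_1-z_1)^2)$. Since $v$ is convex, $\Argmin v=\{x:x_1=z_1\}$ and $X^*=\{z\}$.

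\begin{theorem}\label{th:baire}
Let $\Psi_k:\R^2\times\R\times\R^2\to\R$, $k=1,2,\ldots$, be continuous. The set of $\xi$ for which $z$ is a strict local minimizer of
\begin{equation}\label{merit}
x\mapsto\Psi_k(x,f_\xi(x),g_\xi(x))
\end{equation}
for at least one $k$ is of the first Baire category in $\Xi$. In particular, no family of continuous functions $\Psi_c(x,f(x),g(x))$ is exact for large $c$ on each of the problems (\ref{fam}).
\end{theorem}

\begin{pf}
Let $C_{k,j}$ be the set of $\xi$ for which $z$ minimizes (\ref{merit}) over $\|x-z\|\le1/j$. It is closed in $\Xi$, so its boundary is nowhere dense. It suffices to show that the minimizer is not strict at an interior point $\xi^0=(w^0,\mu_0,\sigma_0)$ of $C_{k,j}$, where $w^0=(z^0,\alpha_0,y^0)$.

Write $\Psi=\Psi_k$. Choose $\varepsilon>0$ and a neighborhood $U$ of $w^0$ such that $(w,\mu,\sigma_0)\in C_{k,j}$ for $w=(z,\alpha,y)\in U$ and $\mu\in\{\mu_0,\mu_0+\varepsilon\}$. For these $w,\mu$ and $|s|\le1/j$,
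\begin{align}
\Psi(z+se_2,\ \alpha+s^2,\ y)&\ge\Psi(w),\label{m1}\\
\Psi(z+se_1,\ \alpha+\mu s+s^2,\ (I+\sigma_0sJ)y)&\ge\Psi(w).\label{m2}
\end{align}
Apply (\ref{m2}) with $(s,\mu_0+\varepsilon)$, and then at the resulting point with $(-s,\mu_0)$. As $J^2=-I$, we obtain
\begin{equation}\label{m3}
\Psi(z,\ \alpha+\varepsilon s+2s^2,\ (1+\sigma_0^2s^2)y)\ge\Psi(w)
\end{equation}
for all $w$ in a smaller neighborhood $U'$ of $w^0$ and all $|s|\le s_0$, where $s_0>0$.

Now iterate (\ref{m1}), and separately (\ref{m3}), $N$ times with $s=h/N$. All intermediate points are within $O(|h|)$ of $w$, uniformly in $N$. They therefore stay in $U'$ if $w$ is close to $w^0$ and $|h|$ is small. Letting $N\to\infty$ yields
$$
\Psi(z+he_2,\alpha,y)\ge\Psi(z,\alpha,y),\qquad \Psi(z,\alpha+\varepsilon h,y)\ge\Psi(z,\alpha,y).
$$
These inequalities hold for both signs of $h$ and all $w$ near $w^0$. Hence $\Psi$ is independent of $z_2$ and $\alpha$ near $w^0$. At $x=z^0+se_2$, the function (\ref{merit}) then equals $\Psi(z^0+se_2,\alpha_0+s^2,y^0)=\Psi(w^0)$ for all small $s$, so $z^0$ is not a strict local minimizer.

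The last assertion follows from Baire's theorem by taking integer values of $c$.
\end{pf}

\begin{remark}\rm
Debreu \cite{Debreu} observed that the lexicographic order of the plane is not represented by a real function. This does not exclude exact penalties, because $c$ may depend on the problem, as Theorem \ref{th:norm}(b) shows. Note also that Theorem \ref{th:baire} concerns function values only. In (\ref{fam}), $\theta=v^2/2$ is a strongly convex function of $x_1$, so $f+c\|\nabla\theta\|$ is exact. Thus the derivatives in the reformulation $\nabla\theta(x)=0$ of \cite{DZ1} achieve something that function values cannot.
\end{remark}

\section{Convex Conic Optimization with Prescribed Least Violations}

As in \cite{DZ1,DZ2}, Problem (\ref{P}) is called convex if $f$ and the set $\{(x,y):g(x)+y\in K\}$ are convex. Then $v$ and $v^2$ are convex. The set $D$ of shifts $y$ for which $g(x)+y\in K$ is solvable is also convex. It has a unique element $\bar y$ of least norm, and $\|\bar y\|=d$. We call $\lambda\in\R^m$ a \emph{multiplier} if
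\begin{equation}\label{mult}
f(x)\ge f^*-\langle\lambda,y-\bar y\rangle\qquad\mbox{whenever }g(x)+y\in K .
\end{equation}
This is the usual notion for the problem shifted by $\bar y$. A multiplier always exists if $g$ is affine and $K$ is polyhedral, by \cite[Theorem 28.2]{Rock} applied in the variables $(x,y)$ with the constraint $y=\bar y$.

\begin{lemma}\label{lem:suff}
Let Problem (\ref{P}) be convex with a multiplier $\lambda$. Let $R(\tau)=\int_0^\tau w$, where $w$ is positive and locally integrable on $\R_+$, and suppose that for some $\kappa>0$,
\begin{equation}\label{slope}
w(\tau)\ge\frac{\kappa}{\sqrt{\tau-d^2}}\qquad\mbox{for almost all }\tau>d^2 .
\end{equation}
Then $\varrho(t)=R(t^2)$ is completely exact with every parameter $c>\|\lambda\|/\kappa$.
\end{lemma}

\begin{pf}
Let $x\notin X^*$ and $h=v(x)^2-d^2$. Choose $y$ with $g(x)+y\in K$ and $\|y\|=v(x)$. Since $y\in D$, we have $\langle\bar y,y-\bar y\rangle\ge0$, and so $\|y-\bar y\|^2\le h$. By (\ref{mult}), $f(x)\ge f^*-\|\lambda\|\sqrt h$. Moreover, $f(x)>f^*$ if $h=0$. In all cases
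$$
\Delta:=f(x)-f^*+c\kappa\sqrt h>0 .
$$
Take $x^*\in X^*$ and put $x_s=x^*+s(x-x^*)$ for $0\le s<1$. By convexity, $f(x)-f(x_s)\ge(1-s)(f(x)-f^*)$ and $v(x_s)^2\le d^2+sh$. It follows from (\ref{slope}) that
$$
R(v(x)^2)-R(v(x_s)^2)\ge2\kappa(1-\sqrt s)\sqrt h\ge\kappa(1-s)\sqrt h .
$$
Hence $P_c(x)-P_c(x_s)\ge(1-s)\Delta>0$. The case $s=0$ gives $\Argmin P_c=X^*$. Letting $s\nearrow1$ shows that $x$ is not a local minimizer.
\end{pf}

\begin{definition}
A \emph{gap} of a compact set $F\subset\R$ is a bounded component of $\R\setminus F$. The set $F$ is \emph{thin} if it has Lebesgue measure zero and $\sum_I|I|^{1/2}<\infty$, where $I$ runs over its gaps.
\end{definition}

Such gap conditions are classical. In particular, Bates and Norton \cite{BN} used them to describe the sets of critical values of smooth functions of one variable.

\begin{theorem}\label{th:levels}
For a set $L\subset(0,\infty)$, the following properties are equivalent.
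\begin{itemize}
\item[(a)] Some scale is completely exact for every convex problem that has a multiplier and satisfies $d^2\in L\cup\{0\}$.
\item[(b)] Some scale is exact for Problem (\ref{ex}) whenever $b^2/2\in L$.
\item[(c)] $L$ is contained in a countable union of thin sets.
\end{itemize}
\end{theorem}

\begin{pf}
Clearly (a) implies (b). Assume (b). By (\ref{cusp}), $L$ is covered by the compact sets
$$
F_j=\{a\in[0,j]:\ R(a+h)-R(a)\ge\sqrt h/j\ \mbox{ for }0\le h\le1/j\},\qquad j=1,2,\ldots
$$
The monotone function $R$ has no finite derivative at points of $F_j$, so $F_j$ has measure zero. A gap $I=(a,a')$ of length at most $1/j$ satisfies $|I|^{1/2}\le j(R(a')-R(a))$, because $a\in F_j$. These gaps contribute at most $jR(j)$ to the sum, and only finitely many gaps are longer. Thus $F_j$ is thin and (c) holds.

Assume (c), and cover $L\cup\{0\}$ by nonempty thin sets $F_j$. The function $w_j(\tau)=\dist(\tau,F_j)^{-1/2}$ is finite almost everywhere, and its integral over a gap $I$ is $2\sqrt{2|I|}$. Hence $w_j$ is locally integrable. Choose $\kappa_j>0$ with $\kappa_j\int_0^jw_j\le2^{-j}$. Then $w=\sum_j\kappa_jw_j$ is locally integrable on $\R_+$. If $d^2\in F_j$, then (\ref{slope}) holds with $\kappa=\kappa_j$, and Lemma \ref{lem:suff} gives (a).
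\end{pf}

\begin{corollary}\label{cor:dim}
For every scale, the set of $b>0$ for which it is exact for Problem (\ref{ex}) has zero $\frac12$-dimensional Hausdorff measure. For some scale, this set has Hausdorff dimension $1/2$.
\end{corollary}

\begin{pf}
The map $b\mapsto b^2/2$ is locally bi-Lipschitz on $(0,\infty)$, so we may work with the sets in Theorem \ref{th:levels}(c). Delete the $N$ longest gaps from the convex hull of a thin set $F$. The remaining closed intervals cover $F$. As $F$ has measure zero, the length of each equals the total length of the gaps inside it. By subadditivity, the sum of the square roots of these lengths is at most the tail of $\sum_I|I|^{1/2}$, which tends to zero. This proves the first assertion.

The central Cantor set in $[1,2]$ with contraction ratio $r<1/4$ is thin, since $\sum_k2^kr^{k/2}<\infty$. Its dimension is $\log2/\log(1/r)$. A countable union of these sets with $r\nearrow1/4$ proves the second assertion.
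\end{pf}

\section{Convex Programming with Rational Squared Least Violation}

If the constraints are linear with rational coefficients, then $d^2$ is rational (see Corollary \ref{cor:int}), and Theorem \ref{th:levels} provides one exact scale for all such problems. We now determine what replaces the classical threshold $c>\|\lambda\|$. Let $\varphi$ be Euler's function. We use the following theorem of Koukoulopoulos and Maynard \cite[Theorem 1]{KM}, formerly the Duffin--Schaeffer conjecture.

\begin{lemma}\label{lem:KM}
Let $\delta_q\ge0$ satisfy $\sum_{q\ge1}\varphi(q)\delta_q=\infty$. Then for almost every $\tau\in[0,1]$ there are infinitely many reduced fractions $p/q$ with $|\tau-p/q|\le\delta_q$.
\end{lemma}

\begin{theorem}\label{th:DS}
For any function $Q:\{1,2,\ldots\}\to(0,\infty)$, the following properties are equivalent.
\begin{itemize}
\item[(a)] There is a scale that is completely exact with every parameter $c>Q(q)\|\lambda\|$, for every convex problem with a multiplier $\lambda$ and with $d^2=p/q$ in lowest terms.
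\item[(b)] There is a scale that is exact with every such parameter for every linear program with rational data.
\item[(c)] $\displaystyle\sum_{q=1}^\infty\frac{\varphi(q)}{Q(q)^2}<\infty$.
\end{itemize}
\end{theorem}

\begin{pf}
Assume (c). For a reduced fraction $a=p/q\ge0$, put $\kappa_a=1/Q(q)$, and define
$$
w(\tau)=1+\sum_{a\in\Q,\ a\ge0}\frac{\kappa_a}{\sqrt{\tau-a}}\,{\bf 1}_{(a,\,a+\kappa_a^2)}(\tau).
$$
The term indexed by $a$ has integral $2\kappa_a^2$. For an integer $N$, the interval $[0,N)$ contains $N\varphi(q)$ reduced fractions with denominator $q$. Hence
$$
\int_0^Nw\le N+2N\sum_q\varphi(q)/Q(q)^2<\infty .
$$
We have $w(\tau)\ge\kappa_a/\sqrt{\tau-a}$ for all $\tau>a$, since the constant term suffices when $\tau\ge a+\kappa_a^2$. Lemma \ref{lem:suff} gives (a), and (a) clearly implies (b).

Assume (b), and let $a=p/q\ge0$ be reduced. Writing $pq$ as a sum of four squares, we find $\beta\in\Q^4$ with $\|\beta\|^2=a$. Consider the linear program with
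$$
f(x)=-x,\qquad g(x)=(x,\beta)\in\R^5,\qquad K=\{0\}.
$$
Here $v(x)^2=a+x^2$, $X^*=\{0\}$, and $\lambda=-e_1$ is a multiplier. Exactness for all $c>Q(q)$ gives
\begin{equation}\label{need}
R(a+h)-R(a)\ge\sqrt h/Q(q),\qquad h\ge0 .
\end{equation}
Take $h=1/q$ and sum over the reduced fractions in $[0,1)$ with denominator $q$. We get $R(1)\ge\varphi(q)/(\sqrt q\,Q(q))$. Since $\varphi(q)/\sqrt q\to\infty$, it follows that $Q(q)\to\infty$.

Suppose that (c) fails. For each integer $j\ge1$, Lemma \ref{lem:KM} applies to $\delta_q=(jQ(q))^{-2}$. Choose $\tau\in(0,1)$ that satisfies its conclusion for every $j$ and at which $R$ has a finite derivative. Fix $j$. There are reduced fractions $a=p/q$ with $q\to\infty$ and $|\tau-a|\le\delta_q\to0$. Both $a$ and $a+\delta_q$ lie within $2\delta_q$ of $\tau$, so (\ref{need}) yields
$$
R'(\tau)\delta_q+o(\delta_q)=R(a+\delta_q)-R(a)\ge\sqrt{\delta_q}/Q(q)=j\delta_q .
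$$
Thus $R'(\tau)\ge j$ for every $j$, a contradiction.
\end{pf}

Since $\sum_{q\le N}\varphi(q)\sim3N^2/\pi^2$, the factor $Q(q)=q(\log 2q)^\gamma$ is attainable if and only if $\gamma>1/2$. The series defining $w$ above may converge slowly. At the cost of a logarithmic factor, we can use a scale that is easy to evaluate.

\begin{theorem}\label{th:poly}
There is a scale $\varrho_0(t)=R_0(t^2)$ that has property (a) of Theorem \ref{th:DS} with
$$
Q_0(q)=8q(2+\log_2q)^2 .
$$
It satisfies $|R_0(\tau)-\tau|\le1/4$. For rational $\tau\ge0$, the value $R_0(\tau)$ can be computed within $2^{-k}$ in time polynomial in $k$ and the encoding length of $\tau$.
\end{theorem}

\begin{pf}
Fix $N\ge1$, put $h=4^{-N}$, and divide $\R_+$ into cells $[u,u+h)$ with $u=0,h,2h,\ldots$. Distinct fractions with denominators at most $2^N$ differ by at least $h$, so a cell contains at most one of them. Let $r$ be this fraction, or $r=u$ if there is none. On the cell define
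$$
T_N(\tau)=u+\frac h2\left(\sqrt{\frac{\tau-u}{h}}+\sqrt{\frac{[\tau-r]_+}{u+h-r}}\right),
$$
where $[t]_+=\max\{t,0\}$. The function $T_N$ is increasing, locally absolutely continuous, and maps each cell onto itself. In particular, $|T_N(\tau)-\tau|\le4^{-N}$.

Let $a\ge0$ be a fraction with denominator at most $2^N$, and let $\tau>a$ lie in the cell $[u,u+h)$. Then either $a\le u$ or $a=r$. Differentiating the first or the second square root, respectively, gives
\begin{equation}\label{TN}
T_N'(\tau)\ge\frac{2^{-N}}{4\sqrt{\tau-a}}\qquad\mbox{for almost all }\tau>a .
\end{equation}
Define
\begin{equation}\label{R0}
R_0(\tau)=\sum_{N\ge1}\frac{T_N(\tau)}{N(N+1)}=\tau+\sum_{N\ge1}\frac{T_N(\tau)-\tau}{N(N+1)} .
\end{equation}
Then $|R_0(\tau)-\tau|\le1/4$. By monotone convergence, $R_0$ is the integral of $w=\sum_NT_N'/(N(N+1))$. If $d^2=p/q$, take $N=1+\lfloor\log_2q\rfloor$, so that $q<2^N\le2q$. Now (\ref{TN}) gives (\ref{slope}) with $\kappa=1/Q_0(q)$, and Lemma \ref{lem:suff} applies.

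Truncating the last series in (\ref{R0}) after $k$ terms causes an error of at most $4^{-k-1}$. Each term requires two square roots of rational numbers and the fraction $r$. Given a rational $\zeta$ and an integer $M$, the continued fraction algorithm finds in polynomial time the fraction with denominator at most $M$ at distance less than $1/(2M^2)$ from $\zeta$, or shows that none exists \cite[Chapter 6]{Sch}. With $\zeta=u+h/2$ and $M=2^N$, this determines $r$.
\end{pf}

\begin{corollary}\label{cor:int}
Let $f$ be any convex function on $\R^n$, $K=\{0_l\}\times\R_+^{m-l}$ and $g(x)=Ax-b$, where $A$ and $b$ are integral. Put $H=\prod_{j=1}^n\max\{1,\|A_j\|^2\}$, where $A_j$ are the columns of $A$, and let $\lambda$ be a multiplier. Then $\varrho_0$ is completely exact with every parameter $c>Q_0(H)\|\lambda\|$, whether or not the constraints are consistent.
\end{corollary}

\begin{pf}
Take $x^*\in X^*$. Let $(\bar A,\bar b)$ consist of the equality rows and the inequality rows violated at $x^*$. The equation $\nabla(v^2)(x^*)=0$ reads $\bar A^T(\bar Ax^*-\bar b)=0$, so $d$ is the distance from $\bar b$ to the range of $\bar A$. If $\bar A$ is empty or zero, then $d^2$ is an integer. Otherwise let $M$ be a maximal linearly independent set of columns of $\bar A$. Then
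$$
d^2=\|\bar b\|^2-\bar b^TM(M^TM)^{-1}M^T\bar b .
$$
The denominator of $d^2$ divides $\det(M^TM)$, which is at most $H$ by Hadamard's inequality. Apply Theorem \ref{th:poly}.
\end{pf}

The factor $Q_0(H)$ depends on neither $f$ nor $b$, and its logarithm is linearly bounded in the encoding length of $A$.

\section{A Universal Infeasibility Measure for Semialgebraic Problems}

We now drop convexity and multipliers, and allow any norm. The variable may also be confined to a closed set $X\subset\R^n$, over which all minimizations are taken. A set is \emph{$\Q$-semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities with rational coefficients. A function is $\Q$-semialgebraic if its graph is. We use the following standard facts \cite{BCR,BPR}.
\begin{itemize}
\item[(S1)] A set defined by a first-order formula from semialgebraic sets is semialgebraic, and the same holds over $\Q$. A countable semialgebraic set is finite. A finite $\Q$-semialgebraic subset of $\R$ consists of algebraic numbers.
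\item[(S2)] If $\Gamma\subset\R^2$ is $\Q$-semialgebraic with finite vertical fibers, there is a finite set of algebraic numbers such that, over each complementary interval, $\Gamma$ is a finite union of graphs of $C^1$ semialgebraic functions.
\item[(S3)] A semialgebraic function on an open interval has a convergent Puiseux expansion at each endpoint, finite or infinite. The expansion can be differentiated term by term.
\item[(S4)] If $x$ lies in the closure of a semialgebraic set $W$, there is a continuous semialgebraic curve $\gamma$ on $[0,1]$ with $\gamma(0)=x$ and $\gamma(s)\in W$ for $s>0$.
\end{itemize}

\noindent{\bf Assumption 1.} The set $X$ and the continuous functions $f$ and $v$ are $\Q$-semialgebraic.
\medskip

By (S1), $v$ has this property whenever $g$, $K$ and the norm do. Assumption 1 thus covers polynomial, second-order cone and nonlinear semidefinite programs whose data are polynomials with rational coefficients.

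We construct the scale by the classical method of condensation of singularities. Enumerate the nonnegative real algebraic numbers as $a_1,a_2,\ldots$, and put
\begin{equation}\label{univ}
\chi(u)=\frac1{|u|(1+\log^2|u|)},\qquad
\varrho_*(t)=\int_0^t\Big(e^s+\sum_{j\ge1}2^{-j}\chi(s-a_j)\Big)\,ds .
\end{equation}
Since $\int_\R\chi=2\pi$, the function $\varrho_*$ is a locally absolutely continuous scale.

\begin{lemma}\label{lem:star}
For every algebraic $a\ge0$ and every $\eta\in(0,1)$, there is $\kappa>0$ such that
\begin{align}
\varrho_*'(t)&\ge\kappa\big(|t-a|^{\eta-1}+|t-a|^{1/\eta-1}\big)&&\mbox{for almost all }t\ge0,\label{s1}\\
|\varrho_*(t)-\varrho_*(a)|&\ge\kappa\big(|t-a|^{\eta}+|t-a|^{1/\eta}\big)&&\mbox{for all }t\ge0.\label{s2}
\end{align}
\end{lemma}

\begin{pf}
Let $u=|t-a|$. For $0<u\le1$, the sum in (\ref{s1}) is at most $2u^{\eta-1}$. This is bounded by a multiple of $\chi(u)$, because $u^\eta(1+\log^2u)$ is bounded on $(0,1]$. For $u\ge1$, the sum is at most $2(t+a)^{1/\eta}$, which is bounded by a multiple of $e^t$. This proves (\ref{s1}). Integrating and decreasing $\kappa$ gives (\ref{s2}).
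\end{pf}

\begin{lemma}\label{lem:fin}
A semialgebraic function on a semialgebraic set has finitely many local minimum values. If both are $\Q$-semialgebraic, these values are algebraic.
\end{lemma}

\begin{pf}
Each such value is the minimum of the function over the intersection of the set with a ball of rational center and radius. The values therefore form a countable set, and (S1) applies.
\end{pf}

Define the gain in the objective from an additional violation $h\ge0$ by
$$
\omega(h)=f^*-\inf\{f(x):x\in X,\ v(x)\le d+h\}.
$$
The next theorem shows that $\varrho_*$ is exact whenever a scale designed for the individual problem is.

\begin{theorem}\label{th:glob}
Under Assumption 1, the following properties are equivalent.
\begin{itemize}
\item[(a)] The scale $\varrho_*$ is exact.
\item[(b)] Some scale is exact.
\item[(c)] The function $\omega$ is finite, and $\omega(h)\to0$ as $h\searrow0$.
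\end{itemize}
They all hold if $f$ or $v$ is level-bounded on $X$.
\end{theorem}

\begin{pf}
Clearly (a) implies (b). If $\varrho$ is exact with parameter $c$, then $0\le\omega(h)\le c[\varrho(d+h)-\varrho(d)]$, which gives (c).

Assume (c). The function $\omega$ is nondecreasing and semialgebraic. By (S3) at $0$ and at $\infty$, there are $C>0$ and $\eta\in(0,1)$ with
\begin{equation}\label{om}
\omega(h)\le C(h^\eta+h^{1/\eta}),\qquad h\ge0 .
\end{equation}
The number $d$ is algebraic by Lemma \ref{lem:fin}. If $x^*\in X^*$ and $h=v(x)-d>0$, then (\ref{s2}) yields
$$
P_c(x)-P_c(x^*)\ge(c\kappa-C)(h^\eta+h^{1/\eta}).
$$
This is positive for $c>C/\kappa$. On $\Argmin v$, the function $P_c$ differs from $f$ by a constant, so (a) follows.

If $f$ or $v$ is level-bounded, the sets $\{x\in X:f(x)\le f^*,\ v(x)\le d+h\}$ are compact and decrease to $X^*$ as $h\searrow0$. This implies (c).
\end{pf}

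For nonconvex problems, it is suggested in \cite{DZ1} that the points of least violation may be taken in the local sense. Let $S_{\rm loc}$ be the set of local minimizers of $v$ on $X$. The same scale is exact for this model as well.

\begin{theorem}\label{th:loc}
Let Assumption 1 hold, let $v$ be level-bounded on $X$, and let $P_c=f+c\varrho_*(v)$. There is $c_0$ such that, for every $c>c_0$, the local minimizers of $P_c$ on $X$ are precisely the local minimizers of $f$ on $S_{\rm loc}$.
\end{theorem}

\begin{pf}
\emph{Step 1: a local minimizer $x$ of $f$ on $S_{\rm loc}$ locally minimizes $P_c$ for every $c>0$.}
Since $x\in S_{\rm loc}$, every nearby $x'\in X$ with $v(x')=v(x)$ also belongs to $S_{\rm loc}$. Hence $x$ solves Problem (\ref{LV}) on $X\cap B$, for a closed ball $B$ with rational center and radius that contains $x$ in its interior. The function $\omega$ of this restricted problem satisfies (\ref{om}) for some $\eta$, and $v(x)$ is algebraic. Applying (\ref{s2}) with the exponent $\eta/2$, we get
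$$
\omega(h)\le c\,[\varrho_*(v(x)+h)-\varrho_*(v(x))]\qquad\mbox{for all small }h\ge0 .
$$
The claim follows from the continuity of $v$.

\emph{Step 2: choice of $c_0$.}
Let $Z$ be the set of $x\in X$ that locally minimize $f$ over $\{x'\in X:v(x')\le v(x)\}$. As $\varrho_*$ is increasing, $Z$ contains every local minimizer of $P_c$. The sets $Z$ and
$$
\Gamma=\{(v(x),f(x)):x\in Z\}
$$
are $\Q$-semialgebraic. The fiber of $\Gamma$ over $t$ consists of local minimum values of $f$ on $\{x\in X:v(x)\le t\}$, so it is finite by Lemma \ref{lem:fin}. By (S2) and Lemma \ref{lem:fin}, there is a finite set $E\ni0$ of nonnegative algebraic numbers with two properties. It contains all local minimum values of $v$ on $Z$, and over each component of $(0,\infty)\setminus E$ the set $\Gamma$ is a finite union of graphs of $C^1$ semialgebraic functions $\phi$. We call these functions branches.

Each branch is bounded on bounded sets, because the level sets of $v$ in $X$ are compact. Its Puiseux expansion at a finite endpoint therefore has no negative powers. By (S3), there are $C>0$ and $\eta\in(0,1)$ such that every branch satisfies
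$$
|\phi'(t)|\le C\sum_{a\in E}\big(|t-a|^{\eta-1}+|t-a|^{1/\eta-1}\big)
$$
on its interval. By (\ref{s1}), there is $c_0>0$ with $|\phi'|\le c_0\varrho_*'$ almost everywhere for every branch. For $c>c_0$, each function $\phi+c\varrho_*$ is then strictly increasing.

\emph{Step 3: if $c>c_0$ and $x$ locally minimizes $P_c$, then $t=v(x)$ belongs to $E$.}
Otherwise $x$ is not a local minimizer of $v$ on $Z$, so there are $x^k\in Z$ with $x^k\to x$ and $t_k=v(x^k)<t$. Along a subsequence, $f(x^k)=\phi(t_k)$ for one branch $\phi$ defined near $t$. By continuity, $f(x)=\phi(t)$. Step 2 gives $P_c(x^k)<P_c(x)$, a contradiction.

\emph{Step 4: such a point $x$ belongs to $S_{\rm loc}$.}
Otherwise (S4) provides a continuous semialgebraic curve $\gamma$ in $X$ with $\gamma(0)=x$ and $v(\gamma(s))<t$ for $s>0$. By (S3), there is an integer $N\ge1$ such that, for small $s>0$,
$$
t-v(\gamma(s))\ge s^N,\qquad|f(\gamma(s))-f(x)|\le s^{1/N}.
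$$
Since $t$ is algebraic by Step 3, we may use (\ref{s2}) with $a=t$ and $\eta=1/(2N^2)$. We obtain
$$
P_c(\gamma(s))-P_c(x)\le s^{1/N}-c\kappa s^{1/(2N)}<0
$$
for small $s>0$, again a contradiction.

Finally, $v$ takes finitely many values on $S_{\rm loc}$ by Lemma \ref{lem:fin}. Hence $v=v(x)$ at all points of $S_{\rm loc}$ near $x$. As $x\in Z$, it is a local minimizer of $f$ on $S_{\rm loc}$.
\end{pf}

\begin{remark}\rm
For the quadratic penalty, the conclusion of Theorem \ref{th:loc} fails even in the limit. Let $X=[-1,1]$, $f(x)=-x$ and $v(x)=2+x^3$. Then $f+cv^2$ has local minimizers $x(c)\sim(12c)^{-1/2}$, and their limit $0$ is not in $S_{\rm loc}=\{-1\}$.
\end{remark}

\begin{remark}\rm
The proofs in this section do not use the representation of $v$ as a distance. Theorems \ref{th:glob} and \ref{th:loc} therefore hold for every simple bilevel problem $\min\{f(x):x\in\Argmin_Xv\}$ with $v\ge0$ that satisfies their hypotheses.
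\end{remark}

\section{Discussions}

Whether optimization with least constraint violation admits an exact penalty term, fixed in advance, depends on the data allowed. With real data, a polyhedral norm is necessary even for linear programs. With rational semialgebraic data, the single scale (\ref{univ}) is exact whenever any scale is. For convex problems with $d^2=p/q$, inconsistency multiplies the classical threshold $\|\lambda\|$ by a factor $Q(q)$, and Theorem \ref{th:DS} describes all the possible factors.

These results concern the existence of exact reformulations, and we do not claim that they lead to faster algorithms. By (\ref{cusp}), a scale that is exact for Problem (\ref{ex}) for all rational $b$ is neither Lipschitz continuous nor convex on any interval. By Corollary \ref{cor:dim}, its exactness is lost under almost every real perturbation of $b$.

Several questions remain open. Does Theorem \ref{th:baire} have an analogue for every nonpolyhedral norm? What is the optimal growth of the parameter in Theorem \ref{th:loc}, in terms of the degrees and heights of the data, when the scale is chosen as well as possible? Finally, the penalty function of Corollary \ref{cor:int} decreases strictly along every segment from a nonoptimal point to $X^*$. It would be useful to know whether a method using only function values can exploit this property.

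\end{document}
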